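# A Short Proof That Structure-Based Causality Is $D_2^P$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Aleksandrowicz, Chockler, Halpern, and Ivrii (2014) states that deciding actual causality under the updated Halpern–Pearl definition is $D_2^P$-complete, in both binary and general models. We prove it with one short reduction. In the model we use, every equation copies a single value, and the counterfactual condition AC2 becomes a statement about an interval of sets. The same argument then handles both AC2 and minimality. The proof also avoids an incorrect lemma on intersections of complete languages used in the 2014 argument.

## 1 Introduction

Halpern and Pearl (2001) used structural equations to define when one event is an actual cause of another, and later revised their definition (Halpern and Pearl 2005). Under the original definition, a cause is always a single conjunct, and recognizing one is NP-complete in binary models and $\Sigma_2^P$-complete in general (Eiter and Lukasiewicz 2002). Under the revised, or *updated*, definition, a cause may need several conjuncts (Halpern 2008), so minimality must be checked too. Aleksandrowicz, Chockler, Halpern, and Ivrii (2014), henceforth ACHI, introduced the class $D_2^P$ to capture the resulting complexity.

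Their hardness argument has three parts. One reduction shows that the counterfactual condition AC2 is $\Sigma_2^P$-hard. A second, with a different model and a case analysis of witnesses, shows that the minimality condition AC3 is $\Pi_2^P$-hard. Their Lemma 3.2 combines the two by asserting that the intersection of a $\Sigma_k^P$-complete language and a $\Pi_k^P$-complete language is $D_k^P$-complete. That lemma is false: a $\Sigma_k^P$-complete language and its complement have empty intersection. What is needed is a single instance in which AC2 encodes one question and AC3 another.

We construct such an instance directly. Given two $\exists\forall$ formulas $\Phi_1,\Phi_2$, we build a model with distinguished variables $A,B$ such that, for $j=1,2$,

> a conjunction of $j$ of the events $A=1$, $B=1$ satisfies AC2 if and only if $\Phi_j$ is true.

Hence $A=1\wedge B=1$ is a cause exactly when $\Phi_2$ is true and $\Phi_1$ is false. ACHI's separate results on AC2 and AC3 become corollaries.

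Three ingredients come from ACHI's appendix:

- An existential variable is represented by a pair of variables with opposite values.
- Universal variables are forced to 1, so that taking subsets runs through all their assignments.
- A switch variable, which appears in the effect, feeds two symmetric candidate causes.

Devices like the first two appear earlier in work on minimal models (Eiter and Gottlob 1993). The simplification comes from two changes. First, *every* other endogenous variable copies the switch, which removes the case analysis of witnesses. Second, the sum $A+B$ selects the formula being tested, which lets one construction do both jobs.

The theorem also appears in ACHI's journal version (2017) and in Halpern's book (2016). Our statement numbers and comparisons refer to the 2014 arXiv version; we have not checked the proofs in those two later accounts.

Sections 2 and 3 fix the definitions, and Section 4 contains the whole proof. The appendix extends it to effects consisting of one primitive event.

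## 2 A Review of Causal Models and Causes

### 2.1 Causal models

A *causal model* $M$ has a finite set $\mathcal U$ of exogenous variables and a finite set $\mathcal V$ of endogenous variables, each with a finite range. Each endogenous variable has an equation giving its value in terms of other variables. The model is *binary* if every range has two elements. As usual, models are *recursive*, meaning that the dependencies among variables are acyclic. A *context* $\vec u$, which assigns values to $\mathcal U$, therefore determines all values.

A *primitive event* has the form $V=v$ with $V\in\mathcal V$. The *intervention* $\vec Y\leftarrow\vec y$ replaces the equations for $\vec Y$ by the constants $\vec y$. For a Boolean combination $\psi$ of primitive events, $(M,\vec u)\models[\vec Y\leftarrow\vec y]\psi$ means that $\psi$ holds in context $\vec u$ after this intervention.

In an input, the equations are given by formulas or circuits, so such statements can be evaluated in polynomial time.

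### 2.2 Causes

**Definition 2.1** (Halpern and Pearl 2005). $\vec X=\vec x$ is a *cause* of $\psi$ in $(M,\vec u)$ if the following hold.

**AC1.** $(M,\vec u)\models(\vec X=\vec x)\wedge\psi$.

**AC2.** For some partition $(\vec Z,\vec W)$ of $\mathcal V$ with $\vec X\subseteq\vec Z$, and some values $\vec x'$ and $\vec w$:

- (a) $(M,\vec u)\models[\vec X\leftarrow\vec x',\ \vec W\leftarrow\vec w]\neg\psi$;
- (b) $(M,\vec u)\models[\vec X\leftarrow\vec x,\ \vec W'\leftarrow\vec w,\ \vec Z'\leftarrow\vec z^*]\psi$ for all $\vec W'\subseteq\vec W$ and $\vec Z'\subseteq\vec Z\setminus\vec X$.

Here $\vec z^*$ lists the values of $\vec Z$ in $(M,\vec u)$, and in (b) the vectors $\vec w,\vec z^*$ are restricted to $\vec W',\vec Z'$.

**AC3.** No proper subconjunction of $\vec X=\vec x$ satisfies AC2.

A triple $(\vec W,\vec w,\vec x')$ as in AC2 is called a *witness*.

## 3 The Complexity Class $D_2^P$

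A language is in $\Sigma_2^P$ if membership can be expressed as "there is $a$ such that, for all $b$, a polynomial-time test succeeds", with $a$ and $b$ of polynomial length. The complements of these languages form $\Pi_2^P$. The class $D_2^P$ consists of the intersections of a $\Sigma_2^P$ language with a $\Pi_2^P$ language. All reductions are polynomial-time many-one reductions.

We use just one outside result: deciding the truth of a closed formula $\exists\vec P\,\forall\vec Q\,\varphi$, with $\varphi$ propositional, is $\Sigma_2^P$-complete (Stockmeyer 1977; Wrathall 1976). It yields the standard analogue of the SAT–UNSAT problem of Papadimitriou and Yannakakis (1984).

**Lemma 3.1.** *Given closed formulas*
$$\Phi_1=\exists\vec P\,\forall\vec Q_1\,\varphi_1,\qquad \Phi_2=\exists\vec P\,\forall\vec Q_2\,\varphi_2,$$
*with $\vec P,\vec Q_1,\vec Q_2$ pairwise disjoint, it is $D_2^P$-hard to decide whether $\Phi_2$ is true and $\Phi_1$ is false.*

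**Proof:** A language in $D_2^P$ has the form $K_2\setminus K_1$ with $K_1,K_2\in\Sigma_2^P$. Reduce membership in $K_j$ to the truth of a formula $\Phi_j$. Rename variables and add unused ones so that the existential blocks coincide and the universal blocks are disjoint. ∎

## 4 Complexity of the Updated Definition

Let $L_{\rm cause}$ be the set of tuples $\langle M,\vec u,\psi,\vec X,\vec x\rangle$ satisfying Definition 2.1, and let $L^B_{\rm cause}$ be its restriction to binary models. Let $L_{\rm AC2}$ be the set of tuples satisfying AC1 and AC2, and $L_{\rm AC3}$ the set of those satisfying AC1 and AC3.

We first determine what AC2 says in a model that only copies values. Let $\theta$ be a propositional formula over a set $N$ of variables. Identify a truth assignment with its set $T\subseteq N$ of true variables, and call $T$ *bad* if it satisfies $\theta$.

Let $M$ be the binary model with exogenous variable $U$, endogenous variables $N\cup\{S\}$ for a fresh variable $S$, and equations
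$$S=U,\qquad V=S\quad(V\in N).$$
Fix the context $U=1$, in which every variable equals 1. Reading each variable $V$ of $\theta$ as the event $V=1$, take the effect to be
$$\psi\;=\;(S=1)\vee\neg\theta .$$
The switch $S$ equals 1 unless an intervention sets it to 0, and in that case every variable left alone becomes 0. Therefore:

> $(*)$ An intervention falsifies $\psi$ if and only if it sets $S$ to 0 and the variables it sets to 1 form a bad set.

For $C\subseteq N$, a *certificate for $C$* is a bad set $T$ such that no set $R$ with $C\subseteq R\subseteq C\cup T$ is bad.

**Lemma 4.1.** *For $C\subseteq N$, the conjunction $C=\vec 1$ satisfies AC2 for $\psi$ if and only if $C$ has a certificate.*

**Proof:** Given a witness, let $T$ be the set of variables set to 1 in AC2(a). By $(*)$, $T$ is bad, and $S$ lies in $\vec W$ and is set to 0. Let $C\subseteq R\subseteq C\cup T$. The variables of $R\setminus C$ lie in $\vec W$ and have value 1 in $\vec w$. Apply AC2(b) with $\vec W'=\{S\}\cup(R\setminus C)$ and $\vec Z'=\emptyset$. This sets $S$ to 0 and exactly $R$ to 1, so $R$ is not bad, by $(*)$.

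Conversely, let $T$ be a certificate. Take $\vec Z=C$, and let $\vec W$ contain all other endogenous variables. Choose $\vec x'$ and $\vec w$ to give value 1 to the variables in $T$ and 0 to the rest, including $S$. Then AC2(a) holds by $(*)$. In every intervention of AC2(b), the variables set to 1 form a set between $C$ and $C\cup T$. No such set is bad, so AC2(b) holds by $(*)$. ∎

We now choose $\theta$. Given $\Phi_1,\Phi_2$ as in Lemma 3.1, let $N$ consist of $\vec P,\vec Q_1,\vec Q_2$, a fresh partner $P_i'$ for each $P_i\in\vec P$, and two fresh variables $A,B$. The *level* of $T\subseteq N$ is $|T\cap\{A,B\}|$. Let $\theta$ say that $T$ contains exactly one member of each pair $\{P_i,P_i'\}$ and meets the requirement for its level:

| Level | Requirement |
|:-:|:--|
| 0 | $T$ contains $\vec Q_1$ and $\vec Q_2$ |
| 1 | $T$ falsifies $\varphi_1$ and contains $\vec Q_2$ |
| 2 | $T$ falsifies $\varphi_2$ |

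This formula can be written down in polynomial time, and it is symmetric in $A$ and $B$.

**Lemma 4.2.** *A set $C\subseteq\{A,B\}$ of size $j\in\{1,2\}$ has a certificate if and only if $\Phi_j$ is true.*

**Proof:** Suppose that the assignment $\vec p$ to $\vec P$ makes $\forall\vec Q_j\,\varphi_j$ true. Then
$$T=\{P_i:p_i=1\}\cup\{P_i':p_i=0\}\cup\vec Q_1\cup\vec Q_2$$
is a bad set of level 0. Any $R$ with $C\subseteq R\subseteq C\cup T$ has level $j$. If $R$ contains one member of each pair, then it assigns $\vec p$ to $\vec P$ and so satisfies $\varphi_j$. Thus no such $R$ is bad, and $T$ is a certificate.

Conversely, let $T$ be a certificate for $C$. Its level is less than $j$. Otherwise, either $C\subseteq T$, or $j=1$ and $T$ contains only the other member of $\{A,B\}$. Then $T$ itself in the first case, or $T$ with $A$ and $B$ exchanged in the second, would be a bad set between $C$ and $C\cup T$.

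By the table, $T$ therefore contains $\vec Q_j$ and $\vec Q_2$. Let $\vec p$ be the assignment that $T$ gives to $\vec P$, and let $\vec q$ be any assignment to $\vec Q_j$. Form $R$ from $T$ by replacing $T\cap\{A,B\}$ with $C$ and deleting the variables of $\vec Q_j$ that are false in $\vec q$. Then $C\subseteq R\subseteq C\cup T$, so $R$ is not bad. But $R$ has level $j$, contains exactly one member of each pair, and still contains $\vec Q_2$ if $j=1$. So $R$ must satisfy $\varphi_j$; that is, $\varphi_j(\vec p,\vec q)$ is true. Since $\vec q$ was arbitrary, $\Phi_j$ is true. ∎

**Theorem 4.3.** *$L_{\rm cause}$ and $L^B_{\rm cause}$ are $D_2^P$-complete.*

**Proof:** Membership is shown as in ACHI. AC1 can be checked in polynomial time. AC2 asks for a triple $(\vec W,\vec w,\vec x')$ that passes a polynomial-time test for all $(\vec W',\vec Z')$, so $L_{\rm AC2}\in\Sigma_2^P$. The failure of AC3 has the same form, with a proper subconjunction guessed along with the triple, so $L_{\rm AC3}\in\Pi_2^P$. Hence $L_{\rm cause}=L_{\rm AC2}\cap L_{\rm AC3}$ is in $D_2^P$, and so is its restriction to binary models.

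For hardness, map $(\Phi_1,\Phi_2)$ to the binary model, context, and effect above, with candidate cause $A=1\wedge B=1$. AC1 holds because every variable equals 1. By Lemmas 4.1 and 4.2, the candidate satisfies AC2 exactly when $\Phi_2$ is true, and each of its two conjuncts satisfies AC2 exactly when $\Phi_1$ is true. The empty conjunction never satisfies AC2, since $\emptyset$ has no certificate (take $R=T$). So the candidate is a cause if and only if $\Phi_2$ is true and $\Phi_1$ is false. Lemma 3.1 completes the proof. ∎

The same instance gives ACHI's Theorems 4.1 and 4.3.

**Corollary 4.4.** *In both binary and general models, $L_{\rm AC2}$ and the problem of recognizing singleton causes are $\Sigma_2^P$-complete, and $L_{\rm AC3}$ is $\Pi_2^P$-complete.*

**Proof:** AC3 is automatic for singletons, since for the empty conjunction AC2(a) contradicts AC2(b). The upper bounds thus follow from the preceding proof. For hardness, $A=1$ satisfies AC2 exactly when $\Phi_1$ is true, and $A=1\wedge B=1$ satisfies AC3 exactly when $\Phi_1$ is false. ∎

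Our reduction places the two formulas in the effect. They can instead be placed in one equation, as shown in the appendix.

**Corollary 4.5.** *Theorem 4.3 remains true when the effect must be a single primitive event.*

## Appendix A: Proof of Corollary 4.5

Add to $M$ a binary variable $O$ whose equation is the truth value of $\psi$, and use the effect $O=1$. No variable depends on $O$, and its actual value is 1, so AC1 still holds.

Let $C\subseteq\{A,B\}$. A witness for $C=\vec 1$ cannot have $O\in\vec W$: AC2(a) would force $\vec w$ to set $O$ to 0, and AC2(b) would then fail for $\vec W'=\{O\}$. When $O\in\vec Z$, the instances of AC2(b) with $O\in\vec Z'$ hold trivially. The remaining instances, together with AC2(a), are exactly the conditions for $\psi$ in $M$. So each such $C$ has the same witnesses as before, and the reduction remains correct. ∎
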